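# How Many Feasible Solutions Does a Set of Call Requests Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of connection requests has load N if it demands at most N times the capacity of any edge at any time and contains at most N alternatives of any call. We ask how many feasible solutions are needed to partition such a set. For m advance reservation requests in a star whose capacities differ by a factor of at most R, the worst case for m ≥ N ≥ 2 and R ≥ 4 is

$$\Theta\Big(N+\min\big\{\log\log R,\ \sqrt{N\log m}\big\}\Big),$$

and a partition of this size can be found in expected polynomial time. The minimum number of solutions cannot be approximated within any constant unless P = NP, although maximum profit in stars can. For simultaneous requests with fixed routes and unit capacities, we characterize the classes of networks in which O(N) solutions always suffice. In all these classes, batch call admission with alternatives and unit capacities has a constant-factor approximation algorithm.

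## 1 Introduction

We study the partitioning problem behind Erlebach's algorithms for call admission control with advance reservations and alternatives [Erl02]. These algorithms scale a fractional solution to a multiset of requests with load N, split it into αN feasible solutions, and keep the most profitable one. The factor α is constant in all cases treated there except advance reservations in stars with arbitrary capacities, where it is O(log R).

This suggests a question: *when does load N guarantee a partition into O(N) feasible solutions, and how many are needed otherwise?* We answer it for stars in terms of load, capacity ratio and number of requests. For batch requests with fixed routes and unit capacities, we determine the topologies that give the guarantee.

### 1.1 Preliminaries and Problem Definitions

A network is an undirected graph G with capacities B(e) > 0. The ratio of the largest to the smallest capacity is R. A *call* is a set of alternative *instances*. Instance i has two endpoints, a bandwidth bᵢ > 0, a profit, and an interval Tᵢ of time steps in which it is *active*.

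An instance is *routed* if a simple path path(i) between its endpoints has been fixed. In a star this path is unique and has one or two edges. We assume bᵢ ≤ B(e) for all e ∈ path(i).

A multiset J of routed instances has *load at most N*, for an integer N, if

- it contains at most N instances of each call, and
- for every edge e and time t, the instances of J that use e and are active at t have total bandwidth at most N·B(e).

A *feasible solution* is a set of load at most 1. We write m = |J|, and χ(J) for the least number of feasible solutions into which J can be partitioned. The load is a lower bound on χ(J). We also refer to the solutions of a partition as *colors*.

As in [Erl02], GCA is the problem of finding a feasible solution of maximum profit, BCA is the case where all instances are active simultaneously, and the prefix "unit" means that all capacities are 1. We write log for the binary logarithm.

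### 1.2 Motivation

A provider who has confirmed a set of reservations must carry all of them. Suppose the network consists of parallel copies, such as wavelengths or switching planes, and a connection must stay in one copy throughout its duration. Then χ(J) is the number of copies required, while the load is the estimate obtained from the peak traffic on each link. Our question is how far off this estimate can be. Stars are the basic case, since they model networks whose only bottlenecks are the access links.

### 1.3 Summary of Results

Table 1 shows the bounds on χ(J).

**Table 1:** Number of solutions needed for load N. Plain entries are upper bounds from [Erl02]; new results are in bold.

| Requests | Network | Bound |
|---|---|---|
| BCA or unit-GCA | star | 10N |
| GCA | star | O(N log R) |
| GCA, N ≥ 2 | star | **Θ(N + min{log log R, √(N log m)})** |
| routed unit-BCA | tree; tree of rings | 10N; 18N |
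| routed unit-BCA | any class | **O(N) if and only if treewidth and braid size are bounded** |

In particular, load 2 in a star can force Ω(√(log m)) solutions, whereas O(N) solutions suffice once N ≥ log m (Theorem 1). The lower-bound construction also gives hardness of approximation (Theorem 2). Unless NP has randomized quasi-polynomial algorithms, our approximation ratio is optimal up to a constant factor for N = Θ((log m)^β), for every fixed β between 3/5 and 1.

Braids are defined in Section 3, which contains the characterization (Theorem 3) and its consequence for unit-BCA (Theorem 4).

### 1.4 Related Work

Adamy et al. [AEM+04] gave a constant-factor approximation algorithm for GCA in stars. It selects one profitable solution and does not give a partition into O(N) solutions. Theorem 1 shows that such a partition need not exist. We know of no earlier superconstant lower bound on χ(J)/N in stars, and of no improvement of the partition bound in [Erl02].

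The batch version of the partitioning problem on a line, without alternatives, is called Round-UFP. Ratios doubly logarithmic in the largest integer capacity and in the input size were obtained in [JKR17] and [KKW22], respectively. There each request uses one resource whose capacity varies along the line. Here it uses two resources of constant capacity over time.

Assigning color sets to nodes and coloring an arc from the difference of two sets is the classical method for arc colorings of digraphs [HE72, PR81]. The converse direction was used for hardness proofs in [WŽ20]. Using nested intervals to represent the choices of an adversary is an idea from [KW17]. Our additions are the bound on chains of nested requests and a construction over affine planes that is small enough to match it.

If routes may be chosen freely, constant ratios for edge-disjoint paths are known in graphs of bounded treewidth with unit profits [EMPR16] and in outerplanar graphs with arbitrary profits [NSX21]. These results concern unit demands without alternatives. The wall example in Section 3 is from [GVY97].

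## 2 Partitioning in Star Networks

Let J have load at most N. The *level* of an edge e is λ(e) = ⌊log B(e)⌋. An instance i using e is *big on e* if bᵢ > 2^{λ(e)−2}, and *small on e* otherwise. A big instance has bᵢ > B(e)/8, so

(1) at any time, fewer than 8N active instances are big on e.

We divide J into three groups: instances that are big on all their edges, instances that are small on all their edges, and *mixed* instances. A mixed instance is big on one edge, its *tail*, and small on the other, its *head*. Its head has a higher level than its tail.

### 2.1 Isolating the Nested Pairs

First we replace the capacity constraints for small instances by pairwise conflicts. Fix an edge e of level λ. For s ≥ 2, class s consists of the instances using e with 2^{λ−s−1} < bᵢ ≤ 2^{λ−s}.

Split each class into *layers* by the usual peeling procedure: remove an inclusion-minimal subfamily that covers the same time steps as the remaining family, and repeat. By minimality, at most two members of a layer are active at any time. If a layer has an active member, so does every earlier layer. Combine the first 4N layers into a *bundle*, then the next 4N, and so on. At most 8N members of a bundle are active at any time.

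**Lemma 1.** *A set of instances that are small on e and active at time t, with at most one from each bundle of e, has total bandwidth at most B(e).*

*Proof.* Let nₛ members of class s be active at t. They lie in the first nₛ layers, hence in at most nₛ/(4N) + 1 bundles. The load bound gives Σₛ 2^{λ−s}nₛ ≤ 2N·B(e). So the total bandwidth is at most

$$\sum_{s\ge2}2^{\lambda-s}\Big(\frac{n_s}{4N}+1\Big)\le \frac{B(e)}2+2^{\lambda-1}\le B(e).\qquad\square$$

Draw an arc from i to another instance i′ in each of the following cases.

1. They belong to the same call.
2. On some common edge they are both big or lie in the same bundle, and i′ is active in the first step of Tᵢ.
3. Both are mixed, the head of i is the tail of i′, and i′ is active in the first or last step of Tᵢ.

Every out-degree is at most (N−1) + 16N + 16N < 33N. Let F be the underlying undirected graph, and put K = 66N. Every nonempty subgraph of F has a node of degree less than K. Greedy coloring therefore gives:

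(2) every subgraph of F can be properly colored from any lists of size at least K.

Call (i, i′) a *nested pair* if both instances are mixed, the head of i is the tail of i′, and T_{i′} ⊆ Tᵢ.

**Lemma 2.** *A subset of one group that is independent in F and contains no nested pair is feasible.*

*Proof.* The subset has at most one instance of each call. Consider its members that use e at time t. Of any two, one is active when the other starts. So at most one is big on e, and the small ones lie in different bundles.

Suppose that i is small and i′ is big on e. Both are then mixed. The interval T_{i′} meets Tᵢ but contains neither of its ends, so (i, i′) is a nested pair, a contradiction. Hence there is either a single big instance, or Lemma 1 applies. □

### 2.2 The Partitioning Algorithm

A *chain* of length j is a sequence i₁, …, iⱼ of mixed instances in which every (iₐ, iₐ₊₁) is a nested pair. Levels increase strictly along a chain. The algorithm in Figure 1 has an integer parameter c ≥ 8K.

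> 1. Color each of the two non-mixed groups with K colors of its own, using (2).
> 2. Take c new colors. For each level λ, choose an independent, uniformly random subset S_λ of them.
> 3. Give a mixed instance with tail e and head e′ the list S_{λ(e′)} ∖ S_{λ(e)}. Call it *poor* if its list has fewer than K colors.
> 4. Color the mixed instances that are not poor from their lists, using (2).
> 5. The *rank* of a poor instance is the maximum length of a chain of poor instances ending in it. Color each rank with K new colors, using (2).
>
> **Figure 1:** Partitioning algorithm for stars.

Let (i, i′) be a nested pair with common edge e. The list of i is contained in S_{λ(e)}, and the list of i′ is disjoint from it. If both instances are poor, their ranks differ. So no color contains a nested pair, and every color is feasible by Lemma 2.

**Lemma 3.** *A partition into O(N + min{log log R, √(N log m)}) feasible solutions can be found in expected polynomial time.*

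*Proof.* The size of a list is binomial with parameters c and 1/4. By the Chernoff bound, it is less than c/8 with probability at most e^{−c/32}. Since K ≤ c/8, this also bounds the probability that an instance is poor.

There are L ≤ log R + 2 levels, and a list depends only on a pair of levels. For c = 8K + ⌈64 ln L⌉, no instance is poor with probability at least 1/2. This gives the bound in terms of R.

For the other bound we count chains of length j. All members of a chain are active at the starting time t of its last member. There are at most m² choices for i₁ and t. Each further member is big on the head of its predecessor and active at t, so by (1) it can be chosen in at most 8N ways. Thus there are at most m²(8N)^j chains.

The lists of i₁, i₃, i₅, … depend on disjoint pairs of levels and are therefore independent. A fixed chain consists of poor instances with probability at most e^{−cj/64}. As 8N ≤ e^{4N} ≤ e^{c/128}, the expected number of such chains is at most m²e^{−cj/128}. This is at most 1/2 for j = ⌈128 ln(2m²)/c⌉.

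With probability at least 1/2, all ranks are thus less than j, and the number of colors is at most

$$2K+c+\frac{128K\ln(2m^2)}{c}.$$

For c = 8K + ⌈√(N ln(2m²))⌉ this is O(N + √(N log m)). We use the better choice of c and repeat until the bound is met. □

### 2.3 A Matching Lower Bound

Let H be a graph on {1, …, n} with at least one edge, and let M and c be positive integers. Put r = ⌊c/M⌋ + 1. Choose a prime q with

$$rn^22^c<q\le 2rn^22^c,$$

and put U = Mrnq. Let Π = 𝔽_q² be the affine plane. For p ∈ Π and a node v of H, let ℓ_v(p) be the line of slope v through p. For z ∈ Π^r, let z[j←y] be z with its j-th coordinate replaced by y.

The set J(H, M, c) is defined as follows.

- The star has an edge (v, z) of capacity U^v for every node v of H and every z ∈ Π^r.
- The time steps are the elements of Π^r, in lexicographic order.
- For every edge uv of H with u < v, every z ∈ Π^r, every j ∈ {1, …, r} and every y ∈ ℓ_v(zⱼ) ∖ {zⱼ}, there are M *parallel* instances of *stage* j. They have tail (u, z[j←y]), head (v, z) and bandwidth U^u. They are active in the interval of time steps that begin with (z₁, …, zⱼ).

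Each instance forms its own call and fills its tail completely. The number of instances is m = M·|E(H)|·r(q−1)q^{2r}.

**Lemma 4.** *The instances with a given head have total bandwidth at most its capacity. Instances with the same tail that are active at the same time are parallel. Hence the load is at most M + 1.*

*Proof.* The edge (v, z) is the head of at most U instances, each of bandwidth at most U^{v−1}.

Consider an instance with tail (u, z′) that is active at time x. Its stage j is the first position in which x and z′ differ. Its head is (v, z′[j←xⱼ]), where v is the slope of the line through xⱼ and z′ⱼ. So it is determined up to parallel copies. □

**Lemma 5.** *If χ(J(H, M, c)) ≤ c, then H has a proper coloring with r2^c colors.*

*Proof.* Fix a partition with c colors. For 0 ≤ j ≤ r, let Cⱼ(v, z) be the set of colors of the instances with head (v, z) and stage at most j.

Let uv be an edge of H with u < v, and let 1 ≤ j ≤ r. Call z *exceptional* for (u, v, j) if no y ∈ ℓ_v(zⱼ) ∖ {zⱼ} satisfies

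$$C_{j-1}(u,z[j\leftarrow y])=C_{j-1}(u,z).\tag{3}$$

Fix all coordinates of z except zⱼ, and let zⱼ run through a line of slope v. The exceptional points have pairwise different sets C_{j−1}(u, z), so at most 2^c of the q points are exceptional. There are at most rn² triples (u, v, j), and rn²2^c < q. Hence some z is exceptional for no triple. Fix such a z.

Given (u, v, j), choose y satisfying (3). The M parallel instances with tail (u, z[j←y]) and head (v, z) are active at time z. So are all instances of stage less than j with head (u, z[j←y]), because z[j←y] and z agree in the first j − 1 coordinates. Each parallel instance fills its tail. They therefore have M different colors, none of them in the set (3). This shows

$$|C_j(v,z)\setminus C_{j-1}(u,z)|\ge M.\tag{4}$$

The sets Cⱼ(v, z) increase with j, and rM > c. So every node v has an index j with |Cⱼ(v, z) ∖ C_{j−1}(v, z)| < M. Label v with the pair (j, C_{j−1}(v, z)) for one such j. Adjacent nodes with equal labels would contradict (4). There are at most r2^c labels. □

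Now let c ≥ N ≥ 2 and M = N − 1, and let H be complete with n = r2^c + 1 nodes. The resulting set has load at most N and needs more than c solutions. Since r = O(c/N) and log q = O(c), it has 2^{O(c²/N)} instances. Its capacity ratio is U^{n−1} = 2^{2^{O(c)}}.

Given bounds m and R, we may therefore take c = ⌊δ·min{log log R, √(N log m)}⌋ for a small absolute constant δ > 0. If this value is less than N, we instead take N simultaneous instances that each fill the same edge. Together with Lemma 3, this proves the following theorem.

**Theorem 1.** *Let m ≥ N ≥ 2 and R ≥ 4. Among sets J of at most m instances with load at most N in stars of capacity ratio at most R, the maximum of χ(J) is*

$$\Theta\Big(N+\min\big\{\log\log R,\ \sqrt{N\log m}\big\}\Big).$$

*The upper bound is achieved in expected polynomial time. The lower bound holds even without alternatives.*

### 2.4 Hardness of Approximation

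Lemma 5 has a converse.

**Lemma 6.** *If H is k-colorable, then χ(J(H, M, c)) ≤ 8M + ⌈64 ln k⌉. If M = 1 and k = 3, then χ(J(H, M, c)) ≤ 3.*

*Proof.* Choose k random subsets A₁, …, A_k of a palette of 8M + ⌈64 ln k⌉ colors. By the estimate in Lemma 3 and a union bound, with positive probability |A_a ∖ A_b| ≥ M for all a ≠ b. For M = 1 and k = 3, use three singletons instead.

Let f be a proper k-coloring of H. Give the M parallel instances of each family arising from an edge uv, u < v, different colors from A_{f(v)} ∖ A_{f(u)}.

Consider a star edge (v, z). The instances having it as head use colors in A_{f(v)}, and they fit together by Lemma 4. Those having it as tail use colors outside A_{f(v)}, and simultaneously active ones have different colors. So every color is feasible. □

We use three results on the chromatic number of graphs with n nodes.

- For every ε ∈ (0, 1/2), distinguishing chromatic number at most n^ε from at least n^{1−ε} is NP-hard [Zuc07].
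- For every a ∈ (3/4, 1), distinguishing at most 2^{(log n)^a} from at least n/2^{(log n)^a} is NP-hard under randomized quasi-polynomial reductions [KP06].
- For every constant k ≥ 3, distinguishing at most 3 from more than k is NP-hard, by the recent preprint [OAI26].

For the first two, put c = ⌊(log n)/2⌋. Then r2^c = O(√n log n), so for large n the graphs of high chromatic number give χ(J) > c by Lemma 5.

In the first case take M = ⌈ε log n⌉. Then r = O(1/ε) and q = n^{O(1)}, so J has polynomial size, with capacities written in binary. The graphs of low chromatic number give χ(J) = O(ε log n) by Lemma 6. The gap is Ω(1/ε).

In the second case take M = ⌈(log n)^a⌉. The load is N = Θ((log n)^a), and log m = Θ((log n)^{2−a}), so the construction takes quasi-polynomial time. The graphs of low chromatic number give χ(J) = O(N). The gap is

$$\Omega\big((\log n)^{1-a}\big)=\Omega\big(\sqrt{(\log m)/N}\big).$$

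Here N = Θ((log m)^β), where β = a/(2−a) ranges over (3/5, 1).

In the third case take M = 1, any constant c ≥ 3, and k = (c+1)2^c. The construction has polynomial size, and the two cases give χ(J) ≤ 3 and χ(J) > c.

**Theorem 2.** *The following hold in stars, even without alternatives.*

*(a) Unless P = NP, χ(J) cannot be approximated within any constant in polynomial time.*

*(b) Assume NP ⊄ BPTIME(2^{polylog n}). For every β ∈ (3/5, 1) there is a δ > 0 such that no randomized polynomial-time algorithm achieves ratio δ√((log m)/N) on sets of load N = Θ((log m)^β). In particular, ratio (log m)^{1/5−ε} is impossible for every ε > 0.*

*(c) Given the result of [OAI26], for every constant c ≥ 3 it is NP-hard to distinguish χ(J) ≤ 3 from χ(J) > c for sets of load at most 2.*

Since χ(J) is at least the load, Lemma 3 gives ratio O(1 + √((log m)/N)). This matches (b).

## 3 Beyond Trees and Trees of Rings

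In this section all capacities are 1 and all instances are simultaneous. The proofs for trees and trees of rings in [Erl02] find a few edges for each path that detect all its conflicts with earlier paths. We show that a symmetric version of this property holds in every class of networks where O(N) solutions suffice.

A *k-braid* consists of distinct nodes v₀, …, v_k and subgraphs G₁, …, G_k, called *sections*. Section Gᵢ is the union of k edge-disjoint paths from v_{i−1} to vᵢ, its *strands*. Sections Gᵢ and Gᵢ₊₁ share only vᵢ, and non-consecutive sections are disjoint.

### 3.1 Two Obstructions

**Lemma 7.** *If G contains a k-braid, or its treewidth is sufficiently large in terms of k, then G contains k paths that pairwise share an edge, with no edge on three of them.*

*Proof.* In a braid, each of the paths P₁, …, P_k follows one strand per section. In section i, two paths P_a and P_b follow the same strand exactly if a + b ≡ i (mod k).

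A graph of large treewidth contains a subdivision of a large wall [RS86]. This gives k disjoint horizontal paths and k disjoint vertical paths. Every horizontal path meets every vertical path in a subpath with at least one edge, and these intersections occur in grid order. Let P_a follow horizontal path a up to vertical path a, and then follow the latter to its end. For a < b, both P_a and P_b contain the intersection of vertical path a with horizontal path b. Each edge is used at most twice. □

### 3.2 Networks without the Obstructions

Let G have treewidth at most w, where w ≥ 1, and no k-braid. Put

$$\rho=2wk,\qquad \kappa=2w^2k,\qquad D=(w+1)^\rho,\qquad \gamma=2^{D+1}(2+D\kappa).$$

**Lemma 8.** *Let X and Y be disjoint node sets in a subgraph G′ of G. Suppose there are ρ disjoint sets of at most w nodes, each meeting every X–Y path of G′. Then some set of fewer than κ edges meets every such path.*

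*Proof.* Otherwise, by Menger's theorem, there are κ edge-disjoint X–Y paths. Choose them with minimum total length and direct them from X to Y. Their union is acyclic, since deleting a directed cycle would leave a flow of the same value on fewer edges. Fix a topological order.

From each of the ρ sets pick a node lying on at least κ/w of the paths. Call two picked nodes *linked* if they lie on at least k common paths. Among any 2w picked nodes, two are linked. If not, inclusion–exclusion would give more than 2κ − 2w²k = κ paths.

For each picked node, consider the longest increasing sequence of consecutively linked nodes that ends in it. Linked nodes have different sequence lengths, so each length occurs fewer than 2w times. As ρ = 2wk, there is such a sequence v₀, …, v_k.

Let Gᵢ consist of the v_{i−1}–vᵢ subpaths of k common paths. All its nodes lie between v_{i−1} and vᵢ in the topological order. Hence the Gᵢ form a k-braid, a contradiction. □

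**Lemma 9.** *Every path P in G can be assigned a set W(P) of at most γ edges so that, whenever P and Q share an edge, P uses an edge of W(Q) or Q uses an edge of W(P).*

*Proof.* We may assume that G is connected. We use an elimination tree of width at most w. This is a rooted tree on V(G) with the following property. If V_v is the set of descendants of v, including v, then the set ∂(v) of G-neighbors of V_v outside V_v consists of at most w ancestors of v. Every path of G has a *top* node, which is an ancestor of all its nodes.

*Cuts.* Let Z(v) be the set of nodes reachable from v in at most ρ steps, where a step leads from x to a node of ∂(x). It consists of at most D ancestors of v and includes v. For u ∈ Z(v), let G_{v,u} be G with the nodes of Z(v) ∖ V_u deleted.

We claim that a set E(v, u) of fewer than κ edges meets every path of G_{v,u} from V_v to a node outside V_u. Assume that such a path exists. Put x₀ = v. For 0 ≤ j < ρ, put Sⱼ = ∂(xⱼ) ∩ V_u, and let x_{j+1} be the highest node of Sⱼ.

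We have V_v ⊆ V_{xⱼ} ⊆ V_u and ∂(xⱼ) ⊆ Z(v). So every path in question leaves V_{xⱼ} through Sⱼ, which in particular is nonempty. The sets Sⱼ are disjoint, because Sⱼ lies strictly above xⱼ and not above x_{j+1}. Lemma 8 proves the claim.

*The sets W(P).* The path P is its own *piece* of depth 0. Deleting the top of a piece of depth j leaves at most two pieces of depth j + 1. The tops of pieces of depth at most D are the *anchors* of P. There are fewer than 2^{D+1} of them. For each anchor v, put into W(P) the edges of P incident to v and all sets E(v, u) with u ∈ Z(v). Then |W(P)| ≤ γ.

*Conflicts.* Let P and Q share an edge e. If e is incident to an anchor of either path, we are done. Otherwise e lies in pieces P₀ ⊃ … ⊃ P_D of P with distinct tops p₀, …, p_D. It also lies in a piece of Q of depth D, with top v.

Both p_D and v are ancestors of the ends of e. By symmetry between P and Q, assume that p_D is an ancestor of v or equal to it. As |Z(v)| ≤ D, some pᵢ is not in Z(v). Let u be the highest node of Z(v) ∩ V_{pᵢ}, a set that contains v.

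The nodes of Z(v) ∖ V_u lie outside V_{pᵢ}, so Pᵢ is a path of G_{v,u}. It contains the ends of e, which are in V_v, and it contains pᵢ, which is outside V_u. Hence P uses an edge of E(v, u) ⊆ W(Q). □

Say that two different instances *conflict* if their paths share an edge. The algorithm in Figure 2 is first-fit with a weighted smallest-last order. It needs neither the elimination tree nor the sets W(P).

> 1. Treat the instances with bᵢ > 1/2 and those with bᵢ ≤ 1/2 separately.
> 2. Repeatedly remove an instance for which the remaining conflicting instances have minimum total bandwidth.
> 3. In reverse order of removal, put each instance into the first solution that stays feasible.
>
> **Figure 2:** Partitioning algorithm for routed unit-BCA.

**Lemma 10.** *For load at most N, the algorithm uses at most (8γ + 2)N solutions.*

*Proof.* Let J′ be any nonempty subset of the instances. The instances using an edge of W(path(i)) have total bandwidth at most γN. By Lemma 9,

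$$\sum_{i\in J'}b_i\sum_{\substack{i'\in J'\\ i'\text{ conflicts with }i}}b_{i'}\ \le\ 2\gamma N\sum_{i\in J'}b_i.$$

So in step 3, the earlier instances that conflict with i have total bandwidth at most 2γN. In either group, a solution that lacks the bandwidth for i contains conflicting instances of total bandwidth greater than 1/2. There are at most 4γN such solutions. At most N − 1 others contain an instance of the same call. Each group thus needs at most (4γ + 1)N solutions. □

The LP relaxation of routed unit-BCA has a variable xᵢ ≥ 0 for each routed instance. The variables of each call sum to at most 1, and Σ bᵢxᵢ ≤ 1 on each edge.

**Theorem 3.** *For a class of networks with unit capacities, the following are equivalent.*

*(i) For some constant α, every set of simultaneous routed instances with load at most N can be partitioned into at most αN feasible solutions.*

*(ii) The LP relaxation of routed unit-BCA has bounded integrality gap.*

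*(iii) For some k, no network in the class contains k paths that pairwise share an edge with no edge on three of them.*

*(iv) The class has bounded treewidth, and for some k no network in it contains a k-braid.*

*Proof.* For (i) ⇒ (ii), scale a rational LP solution by a common denominator N, partition the resulting multiset, and take the best part. For (ii) ⇒ (iii), give k such paths unit bandwidth and unit profit. The LP value is at least k/2 and the optimum is 1. Lemma 7 gives (iii) ⇒ (iv), and Lemma 10 gives (iv) ⇒ (i). □

The positive part also applies when routes are free. As in [Erl02], solve the multicommodity flow relaxation and decompose it into polynomially many fractional routed instances, say s. Round their values down to multiples of 1/N, where N = 2s. This loses at most half the largest profit of a single routed instance, hence at most half the optimum. Then scale by N, apply Figure 2, and keep the best solution.

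**Theorem 4.** *In every class of networks with bounded treewidth and no k-braid for some fixed k, unit-BCA with alternatives, arbitrary bandwidths and arbitrary profits has a constant-factor approximation algorithm. The routes may be prescribed or free.*

Condition (iv) holds whenever both the treewidth and the number of edge-disjoint paths between any two nodes are bounded. This covers trees of rings, Halin graphs, and all networks of bounded treewidth and bounded degree. The condition survives adding a bounded number of nodes with arbitrary neighborhoods, since each node lies in at most two sections of a braid.

Outerplanar networks do not satisfy (iv). Let O₁ be an edge, and let O_{j+1} consist of two copies of Oⱼ in series together with an edge joining the two outer terminals. Then O_k is outerplanar and has k edge-disjoint paths between its terminals. So k copies of O_k in series contain a k-braid.

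## 4 Conclusion

We have determined, up to a constant factor, how many feasible solutions advance reservations of a given load can require in a star. We have also identified the topologies in which routed batch requests with unit capacities always need only O(N) solutions.

Two quantitative questions remain. In terms of m alone, and under the assumption of Theorem 2(b), the best approximation ratio for χ(J) in stars lies between (log m)^{1/5−ε} and O(√(log m)). Also, the constant in Lemma 10 is very large, and we do not know whether it can be made polynomial in w and k.
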